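\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A short convergence proof for adaptive sampling-based quadrature rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is given of the convergence theorem of van den Bos, Sanderse, and Bierbooms for their adaptive quadrature rule for Bayesian prediction. The proof applies the fact that an average does not exceed a maximum to the polynomial $(R^2-|x-a|^2)^m$, and it uses no approximation theorem. It also covers rules built from random samples and likelihoods that tend to zero at the boundary of the domain, and it extends to Gaussian priors. A further assertion of the original article, that the error is eventually bounded by a multiple of the best approximation error of the integrand, is shown to be false.
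\end{abstract}

\section{Introduction}
A Bayesian prediction is an integral with respect to a posterior, and each evaluation of that posterior may require an expensive simulation. Van den Bos, Sanderse, and Bierbooms~\cite{BSB} approximate such integrals by alternating two steps: the likelihood is replaced by its nearest neighbor interpolant, and a positive quadrature rule for the resulting distribution supplies further interpolation nodes. Their main theorem~\cite[Section~4.1]{BSB} states that the estimates converge to the exact integral, up to the sampling error.

The difficulty is to show that the nodes leave no holes, although nothing in the method spreads them out explicitly. The proof in~\cite{BSB}, which appears to be the only one for this method, places a smooth bump function in a hypothetical hole, approximates it by polynomials using the Weierstrass theorem, and obtains a contradiction from the Lebesgue inequality. It then appeals to uniform convergence of the interpolants. Nearest neighbor surrogates with other selection rules are studied by Llorente et al.~\cite{Llorente1,Llorente2}, where convergence likewise rests on the nodes filling the space.

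For a fixed distribution, holes can also be excluded by testing a positive rule on an explicit polynomial. Reimer and Yudin do so on the sphere~\cite[Theorem~6.21]{Reimer} and Kunis on the torus~\cite{Kunis}, using polynomials that change sign and whose integrals are computed by orthogonality. Here the distribution changes at every iteration, so a non-negative polynomial is more convenient. Its integral is at most its maximum over the nodes, a comparison that also underlies the Tchakaloff meshes of Bos and Vianello~\cite{BV}.

The goal of this article is to show that this comparison, applied to Landau's kernel $(R^2-|x-a|^2)^m$~\cite{Landau}, is all that the convergence theorem needs. The splitting of the error and the plan of proving that the nodes are dense are taken from~\cite{BSB}. The bump functions, the Weierstrass theorem, and the quadrature error estimate for the bumps are replaced by the single inequality~\eqref{eq:power}, and uniform convergence is not needed. A few more lines supply two steps that are not proved in~\cite{BSB}: a lower bound on the interpolants that is independent of the iteration, and density of the nodes when the moments are sampled.

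Sections~\ref{sec:prelim} and~\ref{sec:rule} describe the setting and the method. The theorem is stated and proved in Section~\ref{sec:error}. Section~\ref{sec:cases} contains three counterexamples that mark its limits, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Bayesian prediction}
Let $\Omega\subset\mathbb{R}^d$ be a Borel set and write $B(a,r)=\{x\in\Omega:|x-a|<r\}$ for $a\in\Omega$. The prior $q$ is a probability density on $\Omega$ with finite moments that gives every such ball positive mass. The likelihood $L$ is continuous, positive, and bounded, and is scaled so that $0<L\le 1$. The posterior and the prediction of $f$ are
\[
 \rho=\frac{Lq}{Z},\qquad Z=\int_\Omega Lq,\qquad \I^\rho f=\int_\Omega f\rho .
\]
Positivity and boundedness are also used in~\cite[Sections~4.1 and~3.3.2]{BSB}. Continuity is imposed there on $\rho$, which is the same condition for a positive continuous prior. It is imposed here on $L$ because $L$ is the function being interpolated.

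\subsection{Quadrature rules}
Let $\Phi_D$ be the span of the first $D+1$ monomials in graded order, and let $E_D(g)=\inf_{\varphi\in\Phi_D}\sup_\Omega|g-\varphi|$. An \emph{average} is an integral with respect to a probability measure on $\Omega$. A \emph{positive rule} is an average $\A g=\sum_k w_k\,g(x_k)$ over finitely many nodes, with $w_k\ge0$ and $\sum_k w_k=1$. If two averages $\A$ and $\M$ agree on $\Phi_D$, then $\A g-\M g=\A(g-\varphi)-\M(g-\varphi)$ for all $\varphi\in\Phi_D$. This gives the classical Lebesgue inequality
\begin{equation}
 \label{eq:lebesgue}
 |\A g-\M g|\le 2E_D(g).
\end{equation}

\section{The adaptive quadrature rule}
\label{sec:rule}
Fix integers $D_i\to\infty$ and a finite non-empty set $X_0\subset\Omega$. Iteration $i$ starts from a finite set $X_i\subset\Omega$ and has two steps.

Firstly, let $\pi_i(x)$ be the point of $X_i$ nearest to $x$, with ties broken by a fixed order. The proposal distribution is
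\[
 \rho_i=\frac{L_iq}{Z_i},\qquad L_i=L\circ\pi_i,\qquad Z_i=\int_\Omega L_iq\in(0,1].
\]
Secondly, a finite set $X_{i+1}$ with $X_i\subset X_{i+1}\subset\Omega$ and a positive rule $\A_i$ with nodes in $X_{i+1}$ are chosen, in any measurable way, such that
\[
 \A_i\varphi=\M_i\varphi\quad\text{for all }\varphi\in\Phi_{D_i}.
\]
With \emph{exact moments}, $\M_i=\I^{\rho_i}$. With \emph{sampled moments}, $\M_i$ is the mean over a prescribed number $K_i\ge1$ of points which, given the past, are drawn independently from $\rho_i$. The implicit quadrature rule used in~\cite{BSB} is of the second kind.

The set of all nodes is denoted by $X=\bigcup_iX_i$, and $h(a)=\dist(a,X)$.

\section{Error analysis}
\label{sec:error}
The integration error and the sampling error are
\[
 e_i(f)=|\A_if-\I^\rho f|,\qquad S_i(f)=|\M_if-\I^{\rho_i}f| .
\]

\begin{theorem}
\label{thm:main}
Let $\Omega$ be bounded, and suppose that $\inf L>0$ or that $\Omega$ is connected. Then, almost surely, $X$ is dense in $\Omega$, $\rho_i\to\rho$ in $L^1$, and
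\[
 e_i(f)-S_i(f)\to0\quad\text{for every $f$ with }E_{D_i}(f)\to0 .
\]
With exact moments these statements hold surely, and $e_i(f)\to0$. With sampled moments and $K_i\to\infty$, $e_i(f)\to0$ in probability.
\end{theorem}

This is the theorem of~\cite[Section~4.1]{BSB}, with the conditions on the domain made explicit. Every compact $\Omega$ and every bounded connected $\Omega$ satisfies them. The original proof also needs $\Omega$ to be bounded, in order to approximate bump functions uniformly, and it takes for granted a lower bound that is immediate only when $\inf L>0$. Unbounded domains are added in Section~\ref{subsec:unbounded}, and Section~\ref{sec:cases} shows that neither condition can simply be deleted.

The theorem is proved for exact moments in Section~\ref{subsec:decay} and for sampled moments in Section~\ref{subsec:sampling}.

\subsection{Decay of the integration error}
\label{subsec:decay}
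Any polynomial $p$ satisfies $\I^{\rho_i}p=\A_ip$ for large $i$, and $\A_ip$ is an average of values of $p$ on $X$. Hence
\begin{equation}
 \label{eq:max}
 \limsup_{i\to\infty}\I^{\rho_i}p\le\sup_Xp .
\end{equation}

\paragraph{Step 1: a hole loses its mass.}
Let $a\in\Omega$, $0<r<h(a)$, and $R>\diam\Omega$. The polynomial $p(x)=(R^2-|x-a|^2)^m$ is positive on $\Omega$, at least $(R^2-r^2)^m$ on $B(a,r)$, and at most $(R^2-h(a)^2)^m$ on $X$. Since $L_iq\le\rho_i$, \eqref{eq:max} gives
\begin{equation}
 \label{eq:power}
 \limsup_{i\to\infty}\int_{B(a,r)}L_iq\le\left(\frac{R^2-h(a)^2}{R^2-r^2}\right)^{m}.
\end{equation}
The fraction is less than $1$ and $m$ is arbitrary, so
\begin{equation}
 \label{eq:hole}
 \int_{B(a,r)}L_iq\to0\quad\text{whenever }0<r<h(a).
\end{equation}

\paragraph{Step 2: there are no holes.}
Balls have positive prior mass. So by~\eqref{eq:hole}, $h$ vanishes on every relatively open set on which $L_i\ge c$ for some $c>0$ and all large $i$. If $\inf L>0$, then $\Omega$ is such a set and $h\equiv0$.

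Otherwise $\Omega$ is connected. Let $h(b)=0$ and choose $r$ such that $L\ge L(b)/2$ on $B(b,3r)$. Once $X_i$ meets $B(b,r)$, the map $\pi_i$ sends $B(b,r)$ into $B(b,3r)$, so $L_i\ge L(b)/2$ on $B(b,r)$. Thus $h$ vanishes on $B(b,r)$. The non-empty closed set $\{h=0\}$ is therefore open in $\Omega$, and again $h\equiv0$.

\paragraph{Step 3: the estimates converge.}
The sets $X_i$ increase and their union is dense, so $\pi_i(x)\to x$ and $L_i(x)\to L(x)$ for every $x$. As $0<L_i\le1$, dominated convergence gives $Z_i\to Z>0$ and
\begin{equation}
 \label{eq:dct}
 \int_\Omega|g|\,|\rho_i-\rho|\to0\quad\text{for every $g\in L^1(q)$.}
\end{equation}
If $E_{D_i}(f)\to0$, then $f$ is continuous and $|f|$ is bounded by a polynomial, so $f\in L^1(q)$. By~\eqref{eq:lebesgue} and~\eqref{eq:dct},
\begin{equation}
 \label{eq:final}
 |e_i(f)-S_i(f)|\le|\A_if-\M_if|+|\I^{\rho_i}f-\I^\rho f|\le2E_{D_i}(f)+\int_\Omega|f|\,|\rho_i-\rho|\to0 .
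\end{equation}
With exact moments $S_i(f)=0$, so this proves the theorem in that case. \qed

\subsection{Sampling error}
\label{subsec:sampling}
Steps 1--3 use the exactness of the moments only through~\eqref{eq:max}. This inequality remains true almost surely for sampled moments, whatever the sample sizes.

To see this, let $\F_i$ be the history before the $i$-th sample is drawn, let $p$ be a polynomial that is bounded above on $\Omega$, and put $P_i=\max_{X_i}p$. As soon as $p\in\Phi_{D_i}$, we have $\M_ip=\A_ip\le P_{i+1}$, so
\[
 \I^{\rho_i}p=\E[\M_ip\mid\F_i]\le P_i+\Delta_i,\qquad\text{where }\Delta_i=\E[P_{i+1}-P_i\mid\F_i]\ge0 .
\]
Telescoping gives $\E\sum_i\Delta_i\le\sup_\Omega p-P_0<\infty$. Hence $\Delta_i\to0$ almost surely, and~\eqref{eq:max} follows.

Only countably many $p$ are needed. Indeed, $h$ is continuous, so every ball in~\eqref{eq:hole} lies in another such ball with rational radius and with center in a fixed countable dense subset of $\Omega$. Steps 1--3 therefore hold outside a single null set.

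Finally, Chebyshev's inequality gives
\[
 \mathbb{P}(S_i(f)>\varepsilon\mid\F_i)\le\frac{\I^{\rho_i}(f^2)}{\varepsilon^2K_i},
\]
and $\I^{\rho_i}(f^2)\to\I^\rho(f^2)<\infty$ almost surely by~\eqref{eq:dct}. If $K_i\to\infty$, bounded convergence applied to the left side shows that $S_i(f)\to0$ in probability. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Unbounded domains}
\label{subsec:unbounded}
Boundedness of $\Omega$ was used only to obtain~\eqref{eq:hole}. The following extension goes beyond the argument of~\cite{BSB} and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
Theorem~\ref{thm:main} holds for unbounded $\Omega$ if either
\textup{(a)}~$\int_\Omega e^{\delta|x|}q<\infty$ for some $\delta>0$, or
\textup{(b)}~the moments are sampled and the $K_i$ are bounded.
\end{proposition}

\begin{proof}
(a) We use the classical fact that the polynomials are dense in $L^2(\mu)$ for every positive measure $\mu$ on $\mathbb{R}^d$ with $\int e^{\eta|x|}\,d\mu<\infty$ for some $\eta>0$; see~\cite[Theorem~1.1]{deJeu}. Given $0<r<h(a)$, take a rational $t\in(r,h(a))$ and put $w=t^2-|x-a|^2$. Choose polynomials $s_m$ that converge to the indicator of $B(a,t)$ in $L^2(|w|q)$. Then $p_m=ws_m^2$ converges to $w_+=\max(w,0)$ in $L^1(q)$.

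Like the test functions of~\cite{Reimer,Kunis}, $p_m$ is non-positive outside the ball. It is thus bounded above, and non-positive on $X$. By~\eqref{eq:max} and $Z_i\le1$, $\limsup_i\int p_mL_iq\le0$. Since $L_i\le1$,
\[
 (t^2-r^2)\limsup_{i\to\infty}\int_{B(a,r)}L_iq\le\limsup_{i\to\infty}\int_\Omega w_+L_iq\le\int_\Omega|w_+-p_m|\,q .
\]
Letting $m\to\infty$ gives~\eqref{eq:hole}.

(b) For large $i$, $\Phi_{D_i}$ contains all polynomials of degree at most $2K_i$. Let $y_1,\dots,y_{K_i}$ be the samples. Testing on $\prod_k|x-y_k|^2$ shows that $\A_i$ is supported on the samples, and testing on $\prod_{k:\,y_k\ne y_j}|x-y_k|^2$ for each $j$ then shows that $\A_i=\M_i$. The derivation of~\eqref{eq:max} in Section~\ref{subsec:sampling} now applies to every bounded measurable $p$. Taking the indicator of $B(a,r)$ gives~\eqref{eq:hole}.
\end{proof}

\subsection{Importance sampling}
Two further bounds, both for exact moments, appear in~\cite[Section~4.2]{BSB}. The first is a special case of~\eqref{eq:lebesgue}. Let $\psi>0$ be a probability density that equals $\rho$ at the nodes of $\A_i$ and satisfies $\I^\psi=\I^{\rho_i}$ on $\Phi_{D_i}$. Then $g=f\rho/\psi$ has $\I^\psi g=\I^\rho f$ and $\A_ig=\A_if$, so
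\[
 e_i(f)\le2E_{D_i}(f\rho/\psi).
\]
The second is asserted for $f$ with $E_{D_i}(f)=o(E_{D_i}(fL))$. It states that for every $\varepsilon>0$,
\begin{equation}
 \label{eq:false}
 e_i(f)\le2(1+\varepsilon)E_{D_i}(f)\quad\text{for all large $i$.}
\end{equation}
This bound is false, as Section~\ref{subsec:false} shows. Multiplying $f$ by a function close to $1$ changes $E_{D_i}(f)$ by a small amount, but not necessarily by a factor close to $1$. The interpolation term in~\eqref{eq:final} cannot be omitted.

\section{Analytical test cases}
\label{sec:cases}
All three cases use exact moments. In the last two, the nodes are chosen unfavorably on purpose. This is legitimate, since~\cite[Section~3.1]{BSB} allows any construction of the rules and the analysis there uses only positivity, exactness, and nesting. It is not claimed that the particular routine of~\cite{BSB} selects these nodes.

\subsection{Effect of the interpolation error}
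\label{subsec:false}
Take the uniform prior on $[-1,1]$, $L=(1+|x|)/2$, and $f=x^2$. For $D\ge2$ we have $E_D(f)=0<E_D(fL)$, so~\eqref{eq:false} would make the error vanish for large $i$. Let $X_0=\{0\}$ and $D_0=2$, let $\A_0$ be Simpson's rule, and let the later rules be arbitrary.

For $i\ge1$ the set $X_i$ contains $-1$, $0$, and $1$. It divides $[-1,1]$ into $N$ intervals, with midpoints $c_k$ and lengths $\ell_k$. On the $k$-th interval, $|\pi_i(x)|-|x|$ has integral $0$, and its product with $x^2$ has integral $|c_k|\ell_k^3/12$. Hence $Z_i=Z$ and $\rho_i-\rho=(|\pi_i(x)|-|x|)/3$. If $D_i\ge2$, then
\[
 e_i(f)=\frac1{36}\sum_{k=1}^N|c_k|\ell_k^3\ge\frac1{36}\sum_{k=1}^N(|c_k|\ell_k)^3\ge\frac1{36N^2}>0,
\]
by convexity and $\sum_k|c_k|\ell_k=\int_{-1}^1|x|\,dx=1$. This disproves~\eqref{eq:false}.

\subsection{A prior with heavy tails}
Let $q$ be the standard lognormal density on $(0,\infty)$, whose $j$-th moment is $e^{j^2/2}$. Completing the square shows that the distribution with masses proportional to $e^{-k^2/2}$ at the points $e^k$, $k\in\mathbb{Z}$, has the same moments; see Leipnik~\cite{Leipnik}. By Tchakaloff's theorem in the form of~\cite{BT}, finitely many moments of a probability measure concentrated on a set $T$ are reproduced by a positive rule with nodes in $T$. So $q$ has positive rules of every degree with nodes among the $e^k$.

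Let $L$ be continuous, with $1/2<L\le1$ on $(1,3/2)$ and $L=1/2$ elsewhere. Starting from $X_0=\{1\}$ and using these rules gives $L_i\equiv1/2$ and $\rho_i=q$ at every iteration. The estimated mean is $\sqrt e$ for all large $i$, whereas the posterior mean is smaller, because $3/2<\sqrt e$. Finite prior moments alone therefore do not ensure convergence.

\subsection{A disconnected domain}
Take the uniform prior on $(0,1)\cup(2,3)$ and $L=|x-1|/2$. The posterior gives mass $3/4$ to $(2,3)$, so its mean exceeds $3/2$. Nevertheless all nodes can be kept in $(0,1)$, and then the estimated mean stays below $1$.

Let $C_D$ be the convex hull of $\{(x,\dots,x^D):0<x<1\}$. The moment vector of any density on $(0,1)$ is an interior point of $C_D$. Otherwise a separating hyperplane would give a non-zero polynomial that is non-negative on $(0,1)$ and has non-positive integral.

Start with $X_0=\{1/2\}$ and $D_0=0$. Suppose that $X_i\subset(0,1)$ and that the moment vector of $\rho_i$ lies in $C_{D_i}$. Choose $\A_i$ with nodes in $(0,1)$, and form $X_{i+1}$ from $X_i$, these nodes, and one more node $t\in(0,1)$ of weight zero. As $t\uparrow1$, this node becomes the nearest one to every point of $(2,3)$ and $L(t)\to0$, so $\rho_{i+1}$ converges in $L^1$ to a density on $(0,1)$. For $t$ close to $1$ the moment vector of $\rho_{i+1}$ therefore lies in $C_{D_{i+1}}$, and the induction continues.

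\section{Conclusions}
\label{sec:conclusion}
The adaptive rule converges because a positive rule cannot give a polynomial a value larger than its maximum over the nodes. Applied to the powers of one quadratic, this excludes holes, and dominated convergence finishes the proof. Sampled moments add only a telescoping sum. The interpolation error tends to zero, but it is not controlled by the smoothness of the integrand, and it can remain at least of order $N^{-2}$ even for a quadratic integrand in one dimension.

\end{document}
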